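# Constant Span of Parallel-in-Time Bayesian Filtering from a One-Step Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian filtering is a sequential recursion, but it can be parallelized by filtering short blocks of data simultaneously and iterating on the densities at the block boundaries. Briand and Grubmüller proved that, for uniformly mixing dynamics, this iteration converges to the sequential filter, stops within a number of passes independent of the trajectory length, and certifies its own error. Their proof rests on Birkhoff's contraction theorem and the Hilbert-metric theory of filter stability. We give a short proof that invokes no stability theorem. We compare two densities by the largest total variation distance they can reach under a common bounded reweighting. This metric is equivalent to total variation and every filtering step contracts it, so the parallel iteration is an ordinary contraction mapping. The full result follows under the same assumptions, with the same rate and smaller prefactors.

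---

The likelihood of a hidden Markov model is computed by a filter that takes in the observations one at a time. When the filter forgets its initial density, distant parts of a long record can be processed at once. Briand and Grubmüller [1] built a parallel-in-time (PinT) algorithm on this idea. Their main theoretical result, Proposition P1, bounds its span, the number of filtering steps that must be executed in succession, independently of the number of observations.

The obstacle in the analysis is that a Bayes update can increase the total variation distance between two densities. The stopping rule measures a quantity comparable to that distance, but a filtering step need not contract it.

Two routes around this obstacle are established. The first, followed in [1], uses the Hilbert projective metric and Birkhoff's theorem [2–4]. That metric can be infinite between densities that are arbitrarily close in total variation, so comparison lemmas and a separate estimate for the first step are needed. Its bounded variant, due to Cohen and Fausti [5], also contracts, but is likewise not controlled by total variation.

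The second route fixes a time horizon, conditions on all observations up to it, and minorizes the transition kernels of the conditioned chain [6–8]. It gives multi-step estimates, whose Lipschitz constants can exceed one over a short block. Local errors are then propagated by a telescoping sum (see [9] for a recent account). The usual minorization also gives a slower rate than that of [1].

Here we use a single metric that is both equivalent to total variation and contracted by each filtering step. Both properties are checked directly from the definition. Proposition P1 then reduces to the two standard error estimates for a contraction mapping.

## 1 Results

### 1.1 A metric contracted by filtering

Suppose that the transition density of the latent process lies between $\varepsilon$ and $\varepsilon^{-1}$, with $0<\varepsilon<1$. Call a measurable function $g$ a *weight* if it obeys the same bounds, $\varepsilon\le g\le\varepsilon^{-1}$. For probability measures $p,q$, define

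$$
p^g(dx):=\frac{g(x)\,p(dx)}{\int g\,dp},\qquad d(p,q):=\sup_{\text{weights }g}\|p^g-q^g\|, \tag{1}
$$

where $\|\cdot\|$ is the total variation norm. For every predict–update step $T_k$, we prove (Lemmas S-1 and S-2)

$$
\|p-q\|\le d(p,q)\le\varepsilon^{-2}\|p-q\|,\qquad d(T_kp,T_kq)\le\tau\,d(p,q),\qquad \tau:=\frac{1-\varepsilon^2}{1+\varepsilon^2}.
$$

The reason is that a weight applied after a filtering step can be traded for another weight applied before it, whatever the observation. The supremum in (1) absorbs this change of weight.

### 1.2 Convergence of the parallel iteration

With blocks of $L$ steps, one PinT pass contracts the largest $d$-distance over the block boundaries by $\tau^L$. This yields all four clauses of Proposition P1 (Supplementary Information S1), with the following constants.

| | Briand and Grubmüller [1] | This work |
|---|---|---|
| Rate per pass | $\tau^L$ | $\tau^L$ |
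| Convergence prefactor $C_0$ | $\dfrac{8\log(1/\varepsilon)}{\tau\log3}$ | $2$ |
| Certificate constant $A$ | $\dfrac{2}{\log 3}\cdot\dfrac{\tau^{L-1}}{\varepsilon^2(1-\tau^L)}$ | $\dfrac{\tau^{L}}{\varepsilon^2(1-\tau^L)}$ |

Since $\tau=\tanh\log(1/\varepsilon)<\log(1/\varepsilon)$, the earlier $C_0$ exceeds $8/\log3>7$. The constant $A$ is reduced by the factor $\tau\log(3)/2<0.55$. The explicit error bounds and iteration counts of Proposition P1 in [1] are therefore implied by ours.

## 2 Discussion

The choice of metric shortens both halves of the argument. First, filter stability becomes a calculation about a single step. It needs no Birkhoff theorem and no comparison with a projective metric, and it involves no time horizon or conditioned chain. Second, the contraction has no prefactor, so it passes from one step to the whole algorithm by composition. The iterates need not be unrolled across blocks, separate absolute and Lipschitz forgetting bounds are not needed, and one triangle inequality replaces the telescoping series.

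Several ingredients are classical, although we prove each of them below. Identity (S2) is a single step of the factorization used in [6–8]. The interval bound that follows it is a case of Hopf's oscillation inequality [10, 11]. Lipschitz bounds for reweighting, as in Lemma S-1, are standard for Feynman–Kac models [12]. Adapting a metric to obtain contraction in one step is the strategy of Hairer and Mattingly for Markov chains [13], and Eckstein [14] adapts the Hilbert metric to kernel operators by changing its cone. The link between stability and fast parallel evaluation is studied for general recursions in [15]. The derivation of the mixing condition and the conversion between norms follow [1]. Our contribution is the metric (1), for which we know of no earlier use, and the resulting proof.

## 3 Methods

We first define the filter and then the algorithm, both as in [1].

### 3.1 Model definition

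The latent Markov process lives on a compact cube $\mathcal X$ and has equilibrium probability measure $P_{\rm eq}$. Its transition density over time $t$, relative to $P_{\rm eq}$, is $\kappa_t(x,y)$. There are $N$ observations, spaced by $\Delta t$, and $\Psi_k(x)$ is the likelihood of the $k$-th one given the latent state $x$.

Write $p(f)=\int f\,dp$ for bounded measurable $f$. The $k$-th filtering step $T_k$ acts on probability measures by

$$
(T_kp)(f)=\frac{p(R_kf)}{p(R_k1)},\qquad R_kf(x):=\int\kappa_{\Delta t}(x,y)\,\Psi_k(y)f(y)\,P_{\rm eq}(dy),
$$

and adds $\log p(R_k1)$ to the log-likelihood.

### 3.2 Parallel-in-time filtering

Let $N=BL$. Block $\beta\in\{0,\dots,B-1\}$ applies the map $\Phi_\beta=T_{(\beta+1)L}\circ\cdots\circ T_{\beta L+1}$. The sequential filter, started from $\pi_0$, enters the blocks with densities

$$
p^{\rm seq}_0=\pi_0,\qquad p^{\rm seq}_{\beta+1}=\Phi_\beta(p^{\rm seq}_\beta). \tag{2}
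$$

A PinT pass takes a list $P=(p_0,\dots,p_{B-1})$ of boundary densities, filters all blocks simultaneously from them, and produces the list

$$
F(P)=\bigl(\pi_0,\ \Phi_0(p_0),\ \dots,\ \Phi_{B-2}(p_{B-2})\bigr).
$$

The algorithm starts from $P^{(0)}=(\pi_0,\bar\pi_0,\dots,\bar\pi_0)$, with an arbitrary trial density $\bar\pi_0$. Pass $j$ computes $P^{(j)}=F(P^{(j-1)})$, whose entries we denote by $p^{(j)}_\beta$.

A density $p$ is stored as a vector of $N_b$ coefficients $c_i[p]$. Given tolerances ${\rm atol}>0$ and ${\rm rtol}\ge0$, the weighted root-mean-square (WRMS) difference and the increment are

$$
W(p,q)=\left[\frac1{N_b}\sum_{i=1}^{N_b}\left(\frac{c_i[p]-c_i[q]}{{\rm atol}+{\rm rtol}\,|c_i[q]|}\right)^2\right]^{1/2},\qquad \delta^{(j)}=\max_\beta W\bigl(p^{(j)}_\beta,p^{(j-1)}_\beta\bigr).
$$

The algorithm stops at the first pass with $\delta^{(j)}\le1$, and returns the densities and log-likelihood computed in that pass.

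---

# Supplementary Information

## S1 Convergence of PinT filtering

### S1.1 Notation

Densities are identified with the measures they define, and all functions are measurable. We write $P^{\rm seq}=(p^{\rm seq}_\beta)_\beta$ and $E^{(j)}_\beta=\|p^{(j)}_\beta-p^{\rm seq}_\beta\|$.

The total variation norm is the $L^1$ norm on densities. For probability measures, $\|p-q\|=2\sup_{0\le\varphi\le1}|p(\varphi)-q(\varphi)|\le2$. Shifting and rescaling $\varphi$ gives

$$
|p(\psi)-q(\psi)|\le\tfrac{\ell}{2}\,\|p-q\|\quad\text{if }\psi\text{ takes values in an interval of length }\ell. \tag{S1}
$$

### S1.2 Assumptions

The assumptions are those of [1].

**(A1) Nondegenerate channel.** The observation law has a density, so that each $\Psi_k$ is non-negative and measurable.

**(A2) Non-vanishing, integrable likelihood.** Each $P_{\rm eq}(\Psi_k)$ is positive and finite.

**(A3) Source of mixing.** At least one of the following holds.

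- **(A3a)** The transition density $\kappa_{\Delta t}$ is continuous and strictly positive.
- **(A3b)** Every $\kappa_t$, $t>0$, is continuous and symmetric. For some $\lambda_1>0$, the transition operators $Q_tf(x)=\int\kappa_t(x,y)f(y)P_{\rm eq}(dy)$ have norm at most $e^{-\lambda_1t}$ on the mean-zero functions of $L^2(P_{\rm eq})$. For some $t_0\in(0,\Delta t/2)$,
$$\eta:=e^{-\lambda_1(\Delta t-2t_0)}\sup_x\bigl(\kappa_{2t_0}(x,x)-1\bigr)<1.$$

**(A4) Finite-dimensional representation.** All filter states belong to a space $V\subset L^1(\mathcal X)$ with basis $e_1,\dots,e_{N_b}$, and $p=\sum_ic_i[p]e_i$. The following constants are then finite:

$$
M_e:=\sup_{0\ne v\in V}\frac{\max_i|c_i[v]|}{\|v\|},\qquad \Gamma:=N_b\,({\rm atol}+{\rm rtol}\,M_e)\max_i\|e_i\|.
$$

Assumption (A3) serves only to supply an $\varepsilon\in(0,1)$ with

$$
\varepsilon\le\kappa_{\Delta t}(x,y)\le\varepsilon^{-1}\qquad\text{for all }x,y\in\mathcal X. \tag{E}
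$$

### S1.3 Statement of the result (Proposition P1)

**Proposition P1 (Constant span complexity).** *Under (A1)–(A4), take any $\varepsilon\in(0,1)$ satisfying (E), and put $\tau=(1-\varepsilon^2)/(1+\varepsilon^2)$.*

1. ***Equivalence.*** *The only fixed point of $F$ is $P^{\rm seq}$. A pass started from it gives exactly the filtered densities and log-likelihood of the sequential filter. Moreover, $\delta^{(j)}=0$ if and only if $P^{(j-1)}=P^{(j)}=P^{\rm seq}$, and this holds for $j=B$.*

2. ***Convergence.*** *For every $j\ge0$, $\max_\beta E^{(j)}_\beta\le2\tau^{jL}$. The error is thus at most $\delta_{\rm TV}\in(0,2)$ for all*
$$j\ge N_{\rm iter}:=\left\lceil\frac{\log(2/\delta_{\rm TV})}{L\log(1/\tau)}\right\rceil.$$

3. ***Span complexity.*** *The algorithm stops after at most*
$$N_{\rm stop}:=1+\max\left\{0,\left\lceil\frac{\log(2M_e/{\rm atol})}{L\log(1/\tau)}\right\rceil\right\}$$
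*passes. Its span is $\mathcal O(N_{\rm stop}L)$, a bound that does not involve $N$.*

4. ***A posteriori certificate.*** *For every $j\ge1$, with $A:=\varepsilon^{-2}\tau^L/(1-\tau^L)$,*
$$\max_\beta E^{(j)}_\beta\le A\max_\beta\|p^{(j)}_\beta-p^{(j-1)}_\beta\|\le A\,\Gamma\,\delta^{(j)}.$$
*In particular, the error on stopping is at most $A\Gamma$.*

### S1.4 Structure of the proof

Section S1.5 recalls why an $\varepsilon$ satisfying (E) exists. Section S1.6 proves the two properties of the metric $d$ from (E), (A1) and (A2). Section S1.7 applies them to $F$.

### S1.5 Mixing property

Under (A3a), condition (E) follows from compactness.

Under (A3b), put $s=\Delta t-2t_0$ and $r_x=\kappa_{t_0}(x,\cdot)-1$, a function of mean zero. The operator $Q_s$ is self-adjoint on $L^2(P_{\rm eq})$ and fixes constants. Symmetry and the Chapman–Kolmogorov equation therefore give

$$
\langle r_x,r_x\rangle=\kappa_{2t_0}(x,x)-1,\qquad \kappa_{\Delta t}(x,y)=\langle1+r_x,Q_s(1+r_y)\rangle=1+\langle r_x,Q_sr_y\rangle.
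$$

By Cauchy–Schwarz and the spectral gap, $|\kappa_{\Delta t}-1|\le\eta$. Since $1+\eta\le(1-\eta)^{-1}$, every $\varepsilon\in(0,1)$ with $\varepsilon\le1-\eta$ satisfies (E).

### S1.6 From mixing to contraction

By (E) and (A2), $R_k1$ is bounded above and away from zero, so $T_k$ is defined on all probability measures. Recall from (1) that $d(p,q)=\sup_g\|p^g-q^g\|$, the supremum running over weights $\varepsilon\le g\le\varepsilon^{-1}$.

**Lemma S-1 (Equivalence with total variation).** *The function $d$ is a metric on probability measures, and*
$$\|p-q\|\le d(p,q)\le\min\{2,\ \varepsilon^{-2}\|p-q\|\}.$$

*Proof.* Symmetry, the triangle inequality and the bound $2$ hold for each $g$, and hence for the supremum. The weight $g=1$ gives the lower bound.

For the remaining bound, fix a weight $g$ and $0\le\varphi\le1$, and let $m=q^g(\varphi)\in[0,1]$. The function $\psi=g(\varphi-m)$ satisfies $q(\psi)=0$ and takes values in $[-m/\varepsilon,(1-m)/\varepsilon]$. By (S1) and $p(g)\ge\varepsilon$,

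$$
|p^g(\varphi)-q^g(\varphi)|=\frac{|p(\psi)-q(\psi)|}{p(g)}\le\frac{\|p-q\|}{2\varepsilon^2}.
$$

Take the supremum over $\varphi$ and $g$. ∎

**Lemma S-2 (One-step contraction).** *For every $k$ and all probability measures $p,q$,*
$$d(T_kp,T_kq)\le\tau\,d(p,q).$$

*Proof.* Fix a weight $g$ and $0\le\varphi\le1$. Multiplying $\Psi_k$ by a positive constant does not change $T_k$, so by (A2) we may assume $P_{\rm eq}(\Psi_kg)=1$.

*Step 1: moving the weight.* By (E) and this normalization, $h:=R_kg$ is again a weight. With $\psi:=R_k(g\varphi)/h$, we have

$$
(T_kp)^g(\varphi)=\frac{p(R_k(g\varphi))}{p(R_kg)}=p^h(\psi). \tag{S2}
$$

The same identity holds for $q$, with the same $h$ and $\psi$.

*Step 2: the range of $\psi$.* Write $\psi=u/(u+v)$, where $u=R_k(g\varphi)$ and $v=R_k(g(1-\varphi))$. Let $a=P_{\rm eq}(\Psi_kg\varphi)\in[0,1]$ and $b=1-a$. By (E), $\varepsilon a\le u\le a/\varepsilon$ and $\varepsilon b\le v\le b/\varepsilon$, so

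$$
\frac{\varepsilon^2a}{\varepsilon^2a+b}\le\psi\le\frac{a}{a+\varepsilon^2b}.
$$

The length of this interval is

$$
\frac{(1-\varepsilon^4)\,ab}{(1+\varepsilon^2)^2ab+\varepsilon^2(a-b)^2}\le\frac{1-\varepsilon^4}{(1+\varepsilon^2)^2}=\tau.
$$

Hence, by (S2) and (S1),

$$
|(T_kp)^g(\varphi)-(T_kq)^g(\varphi)|\le\tfrac\tau2\,\|p^h-q^h\|\le\tfrac\tau2\,d(p,q).
$$

Take the supremum over $\varphi$ and $g$. ∎

### S1.7 Algorithmic arguments

#### From TV to WRMS

**Lemma S-3 (Norm conversion).** *For probability densities $p,q\in V$,*
$$\Gamma^{-1}\|p-q\|\le W(p,q)\le\frac{M_e}{\rm atol}\,\|p-q\|.$$

*Proof.* Let $v_i=c_i[p-q]$ and $s_i={\rm atol}+{\rm rtol}\,|c_i[q]|$. As $\|q\|=1$, we have ${\rm atol}\le s_i\le{\rm atol}+{\rm rtol}\,M_e$. The upper bound now follows from $|v_i|\le M_e\|p-q\|$. For the lower bound, a mean is at most the root mean square, so

$$
\|p-q\|\le\sum_i|v_i|\,\|e_i\|\le\frac{\Gamma}{N_b}\sum_i\frac{|v_i|}{s_i}\le\Gamma\,W(p,q).\qquad∎
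$$

#### Proof of Proposition P1

Equip lists of boundary densities with the metric $D(P,P')=\max_\beta d(p_\beta,p'_\beta)\le2$. The first entry of $F$ is constant, and every other entry applies $L$ filtering steps to one entry of the input. Lemma S-2 therefore gives

$$
D\bigl(F(P),F(P')\bigr)\le\tau^L\,D(P,P'). \tag{S3}
$$

*Clause 1 (equivalence).* The equation $F(P)=P$ is the recursion (2), whose only solution is $P^{\rm seq}$. A pass started there gives each block the same input as the sequential filter, and so produces the same densities and log-likelihood. By (A4), $\delta^{(j)}=0$ is equivalent to $P^{(j)}=P^{(j-1)}$, that is, to $P^{(j-1)}$ being the fixed point. Induction on $j$ gives $p^{(j)}_\beta=p^{\rm seq}_\beta$ for $\beta\le j$, so $P^{(B-1)}=P^{\rm seq}$.

*Clause 2 (convergence).* By Lemma S-1 and $j$ applications of (S3),

$$
\max_\beta E^{(j)}_\beta\le D(P^{(j)},P^{\rm seq})\le2\tau^{jL}.
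$$

*Clause 3 (span).* Likewise, $D(P^{(j)},P^{(j-1)})\le2\tau^{(j-1)L}$. Lemmas S-1 and S-3 then give $\delta^{(j)}\le2M_e\tau^{(j-1)L}/{\rm atol}$, which is at most $1$ for $j=N_{\rm stop}$. Each pass executes $L$ filtering steps in succession.

*Clause 4 (a posteriori certificate).* By (S3) and the triangle inequality,

$$
D(P^{(j)},P^{\rm seq})\le\tau^LD(P^{(j-1)},P^{\rm seq})\le\tau^L\bigl[D(P^{(j-1)},P^{(j)})+D(P^{(j)},P^{\rm seq})\bigr].
$$

Rearranging, and using Lemmas S-1 and S-3,

$$
\max_\beta E^{(j)}_\beta\le\frac{\tau^L}{1-\tau^L}\,D(P^{(j)},P^{(j-1)})\le A\max_\beta\|p^{(j)}_\beta-p^{(j-1)}_\beta\|\le A\,\Gamma\,\delta^{(j)}.\qquad∎
$$

### S1.8 Limitations

**Scope.** As in [1], the rate is a worst case over observations and requires uniform mixing. A discretized kernel must itself satisfy (E), and neither discretization nor rounding error is bounded. Unlike parts of the proof in [1], ours has not been formalized in Lean.

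**Cost model.** Span is also counted as in [1], in successive filtering steps. The maximum over blocks and the sum of their log-likelihoods are not charged. Computing them by binary trees would add $\mathcal O(\log B)$ successive scalar operations per pass.
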